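# Renormalisation Decoders of Bounded Range and Memory Miss the Optimal Threshold of Kitaev's Toric Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renormalisation decoders for the toric code owe their speed to replacing the syndrome, at every stage, by a shorter summary that is computed locally. Larger blocks, message-passing and soft information can raise their threshold, and we ask whether a finite amount of these is enough to match maximum-likelihood decoding. For the bit-flip channel with perfect syndrome measurements, we prove that it never is. A decoder whose stages have range $r$, and hand on only $\mu$ bits per vertex, has a threshold at least $\exp(-C\mu r^2)$ below the optimal one. More generally, a decoder that treats two syndrome patterns alike in every $R\times R$ box loses at least $\exp(-CR^2)$, and for this larger class of decoders the exponent $R^2$ is best possible.

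## 1 Introduction

The threshold of a decoder is the noise level up to which its failure probability vanishes for large codes. For Kitaev's toric code [K03] on the bit-flip channel, the best threshold $p_{\mathrm{opt}}$ is that of maximum-likelihood decoding. Its value is not known rigorously, and numerical estimates place it near $10.9\%$ [DKLP02, WHP03].

The renormalisation decoders of Duclos-Cianci and Poulin [DP10a, DP10b] give up some accuracy for a logarithmic parallel running time. Rozendaal and Zémor [RZ23] reduced them to a deterministic procedure that passes only a residual syndrome from one subtiling to the next. They measured a threshold of about $4.2\%$, against $5.2\%$ for the simplest soft version, and attributed the difference partly to the absence of a priori probabilities. They also considered larger blocks and deeper message-passing, and argued that these refinements do not remove the decoder's weakness against adversarial errors.

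This paper asks whether the loss against *random* errors can be removed. Does some renormalisation decoder, with large enough blocks and precise enough messages, have threshold exactly $p_{\mathrm{opt}}$? If we perform a single reduction stage and then decode optimally, have we already lost something?

A reduction stage discards information, but this does not settle the matter, since the decoder only needs to find two logical bits. For the repetition code, recursive majority on blocks of three also discards information at every stage, and it has the optimal threshold $1/2$.

We show that the toric code behaves differently. Throughout, bit-flips are independent and syndrome measurements are perfect. A renormalisation decoder whose range $r$ and memory $\mu$ do not grow with the code, and which never returns to an earlier stage, loses at least $\exp(-C\mu r^2)$ in threshold (Theorem 3.1). A loss is in fact caused by any computation of bounded range that retains a fixed rate of less than one bit per syndrome vertex, whatever is done with its output (Theorem 3.2). In particular, the first reduction stage of [RZ23] is enough. Both results follow from Theorem 4.1, which only assumes that the decoder treats two patterns alike in every box of a given size.

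The closest result that we know of concerns trees. Jain, Koehler, Liu and Mossel [JKLM19] proved a conjecture of Evans, Kenyon, Peres and Schulman [EKPS00], according to which message-passing with bounded memory cannot reach the reconstruction threshold. Their proof uses the recursion on the tree and the exact value of the threshold, and we have neither here. For the toric code, the losses of renormalisation decoders and of local predecoders have been measured numerically [DP10a, RZ23, SBB23, DGG26], but to our knowledge only the non-strict inequality given by optimality had been proved. A strict inequality of another kind was recently obtained by Pei [P26] on a particular periodic lattice. It concerns the effect of using the wrong temperature, with no information discarded.

Our proof follows the strategy of Aizenman and Grimmett [AG91] for strict inequalities in percolation: we compare the derivatives of one quantity with respect to two parameters. The quantity is a conditional entropy, differentiated with respect to the noise as in [MMRU09]. The main difficulty is to replace the local surgery of percolation, because a posterior probability is not a monotone function of the syndrome and no choice of syndrome can switch an edge off. We show that *signed combinations* of syndromes can do so in two copies of the code. The use of two copies is reminiscent of Ginibre's method [G70], and Lemma 5.1 adapts the layer-peeling used in inverse problems for planar networks [CIM98, GP20].

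Section 2 fixes notation. Section 3 defines the decoders and states the threshold bounds. Section 4 proves them, assuming one statement about a bounded region of the lattice, which is established in Section 5. Section 6 examines the size of the loss.

## 2 Kitaev's toric code

### 2.1 The code and its decoding

Let $\mathbf T=(V,E)$ be the square tiling of the torus with $V=(\mathbb Z/d\mathbb Z)^2$. We identify binary vectors with their supports and measure distances in the maximum norm. A *box of side $R$* is a square of $R\times R$ vertices.

An error is a vector $\mathbf e\in\mathbb F_2^E$. Its syndrome $\sigma(\mathbf e)\in\mathbb F_2^V$ is the set of vertices that meet an odd number of its edges. A decoder $D$ maps each syndrome $\mathbf s$ to a vector $D(\mathbf s)$ with syndrome $\mathbf s$. It succeeds if $\mathbf e+D(\sigma(\mathbf e))$ is a sum of faces.

**Logical class.** Draw a vertical and a horizontal line around the torus, avoiding the vertices, and call them *seams*. Let $\Lambda(\mathbf e)\in\mathbb F_2^2$ record the parities of the numbers of edges of $\mathbf e$ that cross them. The decoder succeeds exactly when its output has the same class $\Lambda$ as the error. Moving a seam changes the corresponding bit by the parity of the syndrome between its old and new positions.

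### 2.2 The bit-flip channel

On the bit-flip channel, each edge belongs to $\mathbf e$ independently with probability $p<1/2$. We write $F_D(p)$ for the failure probability of $D$, and $F^*(p)$ for its minimum over all decoders. Raising the flip probabilities of some edges, up to $1/2$, cannot decrease the optimal failure probability, since a decoder can add the extra noise itself.

Fix an infinite set of distances $d$, for instance the powers of $2$. The *threshold* of a family of decoders is the supremum of the $p$ for which $F_D(p)\to0$ along this set, and $p_{\mathrm{opt}}$ is defined in the same way from $F^*$. We only need to know that
$$1/50\le p_{\mathrm{opt}}\le 1/4 .$$
The lower bound follows from the counting argument of [DKLP02]. For the upper bound, note that flipping an edge with probability $1/4$ amounts to replacing it by a uniform bit with probability $1/2$. By self-duality, the replaced edges contain a homologically non-trivial cycle with probability at least $1/2$, so $F^*(1/4)\ge1/4$.

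## 3 Renormalisation decoders

### 3.1 Range and memory

Let $d=b^k$, where $b\ge2$ is the block length, and let $\mathbf T=\mathbf T_k,\dots,\mathbf T_0$ be the subtilings, $\mathbf T_i$ having vertex set $V_i=b^{k-i}V$. Each vertex of $V_k$ initially holds its syndrome bit as its *state*.

A *renormalisation decoder of range $r\ge b$ and memory $\mu\ge1$* performs one stage for each $i=k,\dots,1$. This stage gives every vertex of $V_{i-1}$ a state of at most $\mu$ bits, and every edge of $\mathbf T_i$ a bit of a correction $\hat{\mathbf e}_i$. Each of these is a function of the states of the vertices of $V_i$ that lie within $r$ steps of $\mathbf T_i$. The output is the sum of the $\hat{\mathbf e}_i$ and of a vector computed from the last state. The local rules may depend on the position, the stage, $d$ and $p$.

The decoder of [RZ23] has $\mu=1$, the state being the residual syndrome bit. So do its hard-decision variants with larger blocks or with message-passing. Soft decoders fit the definition when they use a fixed numerical precision and a fixed number of message-passing rounds per stage.

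**Theorem 3.1.** *There is an absolute constant $C$ such that every family of renormalisation decoders of range $r$ and memory $\mu$ has threshold at most $p_{\mathrm{opt}}-\exp(-C\mu r^2)$.*

### 3.2 Local front ends

Only the first few stages matter. Let $L$ divide $d$, let $\ell\ge L$ and let $0<\eta\le1$. We say that $D$ has a *front end of range $\ell$ and rate $1-\eta$* if
$$D(\mathbf s)=\hat{\mathbf e}(\mathbf s)+D'(\Phi(\mathbf s)),$$
where:

- $\Phi(\mathbf s)$ consists of one symbol for each vertex of the sublattice $LV$, taken from an alphabet of size at most $2^{(1-\eta)L^2}$;
- each symbol, and each bit of $\hat{\mathbf e}(\mathbf s)$, depends only on the syndrome within distance $\ell$ of its vertex or edge;
- the map $D'$ is arbitrary.

**Theorem 3.2.** *There is an absolute constant $C$ such that every family of decoders with a front end of range $\ell$ and rate $1-\eta$ has threshold at most $p_{\mathrm{opt}}-\exp(-C\ell^2/\eta^2)$.*

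At rate $1$ the front end can keep the whole syndrome, so the condition $\eta>0$ is necessary. One reduction stage of [RZ23] is a front end of rate $1/4$.

**Lemma 3.3.** *For large $d$, a renormalisation decoder of range $r$ and memory $\mu$ has a front end of rate $1/2$ and range at most $3r\sqrt{2\mu}$.*

*Proof.* Let $n\ge1$ be the least integer for which $L=b^n$ satisfies $L^2\ge2\mu$. Then $b^{n-1}\le\sqrt{2\mu}$. Let $\Phi$ be the list of states after $n$ stages, and $\hat{\mathbf e}$ the sum of the first $n$ corrections. Adding up the ranges of these stages shows that we may take $\ell=3rb^{n-1}$, which is at least $L$. ∎

### 3.3 Blind decoders

Let $B$ be a box and let $\mathbf s_1,\mathbf s_2\in\mathbb F_2^B$ be distinct patterns of the same parity. We say that $D$ *confuses* them if, in every syndrome that equals $\mathbf s_1$ on $B$, replacing $\mathbf s_1$ by $\mathbf s_2$ changes the output of $D$ only by edges inside $B$ and a sum of faces. The decoder is *$R$-blind* if it confuses some pair of patterns in every box of side $R$.

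For example, the decoder of [RZ23] confuses an isolated syndrome vertex at the corner of a block with one at the centre of that block. A local predecoder that removes an isolated pair of adjacent syndrome vertices, and passes on only the residual syndrome, confuses this pair with the empty pattern.

The next proof is the counting argument of Moore's Garden of Eden theorem [M62].

**Lemma 3.4.** *For large $d$, a decoder with a front end of range $\ell$ and rate $1-\eta$ is $R$-blind for some $R\le17\ell/\eta$.*

*Proof.* Let $m=\lceil12\ell/\eta\rceil$ and $R=m+4\ell$. In a box $B$ of side $R$, consider the $2^{m^2-1}$ even patterns supported in the central box $B_0$ of side $m$. The symbols at distance more than $\ell$ from $B_0$ do not depend on the choice of pattern. The other symbols are determined by the pattern on $B$, and there are at most $(m+3\ell)^2/L^2$ of them. Since
$$(1-\eta)(m+3\ell)^2\le(1-\eta)(1+\eta/4)^2m^2\le(1-7\eta/16)\,m^2<m^2-1,$$
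two patterns give the same $\Phi$, whatever the syndrome outside $B$. The two values of $\hat{\mathbf e}$ differ only on edges inside $B$. ∎

## 4 Analysis over the bit-flip channel

Our main result compares a blind decoder with the optimal decoder on a noisier channel, for each code size.

**Theorem 4.1.** *For every $p_0\in(0,1/4]$ there is a constant $C$ with the following property. If $d\ge3(R+40)$, $p\in[p_0,1/4]$ and $D$ is $R$-blind, then*
$$F^*\big(p+\exp(-CR^2)\big)\le F_D(p)\,\ln\frac{9}{F_D(p)}.$$

The right-hand side is concave in $F_D(p)$, so the theorem also holds for a decoder drawn at random among $R$-blind ones.

In Sections 4 and 5 we assume $p\in[p_0,1/3]$. We write $X\preceq X'$, or $X'\succeq X$, when $X\le\exp(CR^2)X'$ for a constant $C$ that depends only on $p_0$. Entropies are measured in nats.

### 4.1 Masking the syndrome

Cut each axis of the torus into at least three intervals, with lengths between $R+40$ and $2(R+40)$. This divides $V$ into rectangles, which we call *zones*. At the centre of each zone, choose a box of side $R$ and a pair of patterns that $D$ confuses. Pad both patterns with one layer of zeros. We obtain a box $B$ of side $R+2$ and a confused pair $\mathbf s_1,\mathbf s_2$ that vanishes on the boundary of $B$. Seams will always run between zones.

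*Mask* each of these boxes independently with probability $t$. Let $Y$ consist of the list of masked boxes together with the syndrome, in which $\mathbf s_2$ has been replaced by $\mathbf s_1$ in every masked box where it occurs. Set
$$H(p,t)=H(\Lambda(\mathbf e)\mid Y).$$
Masking preserves the parity of the syndrome in each zone, so $H$ does not depend on where the seams are placed.

Let $G_B\ge0$ be the increase in this entropy when $B$ is changed from unmasked to masked, the other boxes being masked at random as before. Let $p_f$ be the flip probability of the edge $f$, regarded as a separate variable. Then
$$\frac{\partial H}{\partial t}=\sum_BG_B,\qquad\frac{\partial H}{\partial p}=\sum_{f\in E}\frac{\partial H}{\partial p_f}.\tag{1}$$
We will compare these two sums zone by zone.

### 4.2 Isolating a zone

Fix a zone $Z$ and its box $B$. Let $Q$ be the rectangle obtained by adding one layer of vertices around $Z$. We call its boundary cycle the *frame*, and the non-corner vertices of the frame *ports*. A port $z$ has one neighbour $z^*$ outside $Q$ and one neighbour $z^\circ$ in $Z$.

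Let $O$ consist of the vertices $z^*$ and the four corners of $Q$. Let $I$ be the layer of vertices around $B$, so that $B\cup I$ is a box. The elements of $O\cup I$ are called *terminals*. Put $W=Q\cup O$ and $A=W\setminus B$.

We split the edges into three classes:

- *inner* edges have both ends in $B\cup I$;
- *middle* edges are the other edges with both ends in $Q$, together with the edges $zz^*$;
- *outer* edges are all the remaining ones.

Accordingly, $\mathbf e=\mathbf e_{\mathrm{in}}+\mathbf e_{\mathrm{mid}}+\mathbf e_{\mathrm{out}}$. Outer edges meet $W$ only in $O$, and inner edges meet $A$ only in $I$.

```
 o--p--*--*
    |  |  |        o  vertex of O
 o--p--*--*        p  port
    |  |  |        *  vertex of Z
    o--p--p
       |  |
       o  o
```
*Figure 1: The middle edges near a corner of $Q$.*

Place the seams away from $W$. Write $Y=(y,y')$, where $y'$ is the part that concerns $W$, including the mask of $B$. Let $\tau$ be the restriction of $\sigma(\mathbf e_{\mathrm{out}})$ to $O$. The triple $(\Lambda,y,\tau)$ depends only on $\mathbf e_{\mathrm{out}}$ and the other masks. Hence, given $\tau$, the variable $y'$ is independent of $(\Lambda,y)$.

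The parity of $\tau$ is determined by $y$. Consecutive vertices of $O$ are joined by paths of at most two outer edges. By flipping $O(R)$ such edges, we can turn $\tau$ into any other vector of the same parity without changing $y$. Therefore
$$\mathbb P(\tau\mid y)\succeq1\quad\text{for every $\tau$ of the right parity.}\tag{2}$$

Let $\omega(y,\lambda)$ be the difference between the largest and smallest values of $\mathbb P(\Lambda=\lambda\mid y,\tau)$ as $\tau$ varies. We measure the influence of the zone by
$$\Omega=\sum_y\mathbb P(y)\sum_\lambda\frac{\omega(y,\lambda)^2}{\mathbb P(\lambda\mid y)},$$
where terms with a zero denominator are omitted.

**Lemma 4.2.** *If $f$ is an inner or a middle edge, then $\partial H/\partial p_f\le\Omega/p$.*

*Proof.* Let $\pi_{y,\tau}$ and $\pi_{y,y'}$ be the conditional laws of $\Lambda$, and let $\mathrm{KL}$ denote relative entropy. By conditional independence,
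$$H=H(\Lambda\mid y,\tau)+\sum_{y,\tau,y'}\mathbb P(y,\tau)\,\mathbb P(y'\mid\tau)\,\mathrm{KL}(\pi_{y,\tau}\,\|\,\pi_{y,y'}).$$
Only $\mathbb P(y'\mid\tau)$ and $\pi_{y,y'}$ depend on $p_f$. Differentiating the latter contributes
$$-\sum_{y,y'}\mathbb P(y,y')\sum_\lambda\frac{\partial\pi_{y,y'}(\lambda)}{\partial p_f}=0 .$$
The former equals $p_f\alpha+(1-p_f)\alpha'$ with $\alpha,\alpha'\ge0$, so its derivative is at most $\mathbb P(y'\mid\tau)/p$. Since relative entropies are non-negative,
$$p\,\frac{\partial H}{\partial p_f}\le H-H(\Lambda\mid y,\tau)\le H(\Lambda\mid y)-H(\Lambda\mid y,\tau).$$
The last expression is the mean relative entropy of $\pi_{y,\tau}$ with respect to $\mathbb P(\cdot\mid y)$. Bounding relative entropy by the $\chi^2$-divergence shows that it is at most $\Omega$. ∎

### 4.3 The cost of masking a box

The following proposition is the heart of the argument. It says that if the outside world is sensitive to the zone at all, then some syndrome around $B$ makes it sensitive to the difference between $\mathbf s_1$ and $\mathbf s_2$.

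**Proposition 4.3.** *Let $\mathcal T$ be the set of vectors of $\mathbb F_2^O$ of a given parity. Let $\tau$ be a random element of $\mathcal T$, independent of $\mathbf e_{\mathrm{in}}$ and $\mathbf e_{\mathrm{mid}}$, whose law satisfies $\nu(\tau)\succeq1$ on $\mathcal T$. For $\phi:\mathcal T\to\mathbb R$ and $h\in\{1,2\}$, let $\phi_h(a)$ be the expectation of $\phi(\tau)$ given that $\tau+\sigma(\mathbf e_{\mathrm{in}}+\mathbf e_{\mathrm{mid}})$ equals $\mathbf s_h$ on $B$ and $a$ on $A$. Then*
$$\max\phi-\min\phi\preceq\max_a|\phi_1(a)-\phi_2(a)|,$$
*where $a$ ranges over the vectors of $\mathbb F_2^A$ of the admissible parity.*

We prove it in Section 5.

**Lemma 4.4.** *We have $G_B\succeq\Omega$.*

*Proof.* Let $a$ be the syndrome on $A$. Let $\pi_h$ be the law of $\Lambda$ given $(y,a,\mathbf s_h)$, and let $\bar\pi$ be its law given $y$, $a$ and the event that one of the two patterns occurs. Then
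$$G_B=\sum_{y,a}\sum_{h=1,2}\mathbb P(y,a,\mathbf s_h)\,\mathrm{KL}(\pi_h\,\|\,\bar\pi).$$
The $O(R^2)$ inner and middle edges form a connected graph on $W$. Hence $\mathbb P(a,\mathbf s_h\mid y)\succeq1$ for every admissible $a$.

The numbers $\pi_h(\lambda)$ and $\bar\pi(\lambda)$ are averages over $\tau$ of $\mathbb P(\lambda\mid y,\tau)$. By (2), they are $\preceq\mathbb P(\lambda\mid y)$. Taylor's formula gives
$$\mathrm{KL}(\pi_h\,\|\,\bar\pi)\ge\sum_\lambda\frac{(\pi_h(\lambda)-\bar\pi(\lambda))^2}{2\max(\pi_h(\lambda),\bar\pi(\lambda))},$$
and so
$$G_B\succeq\sum_y\mathbb P(y)\sum_\lambda\frac{\max_a(\pi_1(\lambda)-\pi_2(\lambda))^2}{\mathbb P(\lambda\mid y)}.$$
It remains to apply Proposition 4.3 with $\nu(\tau)=\mathbb P(\tau\mid y)$ and $\phi(\tau)=\mathbb P(\lambda\mid y,\tau)$, for which $\phi_h(a)=\pi_h(\lambda)$. ∎

*Proof of Theorem 4.1.* Every edge is an inner or middle edge of some zone, and each zone has $O(R^2)$ of these. By (1) and Lemmas 4.2 and 4.4, there is $\delta=\exp(-CR^2)\le1/100$ such that
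$$\delta\,\frac{\partial H}{\partial p}\le\frac{\partial H}{\partial t}\qquad\text{on }[p_0,1/3]\times[0,1].$$
The function $t\mapsto H(p+(1-t)\delta,t)$ is therefore non-decreasing, and $H(p+\delta,0)\le H(p,1)$.

When $t=0$, the whole syndrome is observed. A law $\pi$ has entropy at least $-\ln\max\pi\ge1-\max\pi$, so $H(p+\delta,0)\ge F^*(p+\delta)$.

When $t=1$, every box is masked. Replacing $\mathbf s_2$ by $\mathbf s_1$ in one box does not change the class of the output of $D$, because no edge inside a box crosses a seam. This class is thus a function of $Y$. Fano's inequality for four classes gives $H(p,1)\le F_D(p)\ln(9/F_D(p))$. ∎

*Proof of Theorems 3.1 and 3.2.* Take $p_0=1/100$, and consider a family of $R$-blind decoders with $F_D(p)\to0$. Then $p\le p_{\mathrm{opt}}\le1/4$. If $p\ge p_0$, Theorem 4.1 gives $F^*(p+\delta)\to0$, so $p\le p_{\mathrm{opt}}-\delta$. If $p<p_0$, the same inequality holds because $p_{\mathrm{opt}}\ge1/50$. Theorem 3.2 now follows from Lemma 3.4, and Theorem 3.1 from Theorem 3.2 and Lemma 3.3. ∎

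## 5 Local study of a zone

We now prove Proposition 4.3. We first show that the two patterns can be told apart through a pair of terminals of $I$. We then connect this pair to terminals of $O$ while disconnecting all the others.

A *colouring* is a function $c$ from a set of vertices to $\{+1,-1\}$. We write $c^x=\prod_{v\in x}c_v$. The Fourier transform of a function $u$ on binary vectors is $\hat u(c)=\sum_xc^xu(x)$.

### 5.1 Telling two patterns apart

For $\rho\in\mathbb F_2^I$, let $u_h(\rho)$ be the probability that $\sigma(\mathbf e_{\mathrm{in}})$ equals $\mathbf s_h$ on $B$ and $\rho$ on $I$. It is $\succeq1$ when $\rho$ has the parity of $\mathbf s_h$, and zero otherwise. For an even subset $x'$ of $I$, put
$$N_{x'}(\rho)=u_1(\rho)\,u_2(\rho+x')-u_2(\rho)\,u_1(\rho+x').$$

**Lemma 5.1.** *There are distinct $i',j'\in I$ and a vector $\rho$ such that $|N_{\{i',j'\}}(\rho)|\succeq1$.*

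*Proof.* Let $\theta$ be the maximum of these quantities. Any two vectors of the same parity differ by a sum of $O(R)$ pairs, so the ratio $u_1/u_2$ varies by $\preceq\theta$ on its domain. Consequently $|N_{x'}(\rho)|\preceq\theta$ for all even $x'$. It therefore suffices to find two linear forms $\mathcal L_+,\mathcal L_-$, with coefficients of size $\preceq1$, such that
$$|\mathcal L_+(u_1)\mathcal L_-(u_2)-\mathcal L_+(u_2)\mathcal L_-(u_1)|\succeq1.\tag{3}$$

Let $g(1)=1$ and $g(-1)=1-2p$. For a set $U\subset B$ of *free* vertices and a colouring $\xi$ of the remaining, *pinned*, vertices of $B\cup I$, define
$$S_h^U(\xi)=\sum_{c}c^{\mathbf s_h}\prod_{vw\text{ meeting }U}g(c_vc_w),$$
where $c$ runs over the colourings of $B\cup I$ that extend $\xi$. The expectation of $c^{\sigma(\mathbf e_{\mathrm{in}})}$ is the product of $g(c_vc_w)$ over all inner edges. Multiplying by $c^{\mathbf s_h}$ and averaging over the colours in $B$, we find
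$$\hat u_h(\xi)=2^{-|B|}\,S_h^B(\xi)\prod_{vw\subset I}g(\xi_v\xi_w).$$
So each value of $S_h^B$ is a linear form in $u_h$. The form does not depend on $h$, and its coefficients have size $\preceq1$.

**Pinning a vertex.** Suppose that $v$ is free, that its left neighbour $v'$ is pinned and has no other free neighbour, and that the two patterns agree at $v'$. Then
$$S_h^U(\xi)=\sum_{c_v=\pm1}g(\xi_{v'}c_v)\,\psi(\xi,c_v)\,S_h^{U\setminus\{v\}}(\xi,c_v),$$
where $\psi$ is the product of the weights of the other edges from $v$ to pinned vertices. The factor $\psi$ does not depend on $\xi_{v'}$. The last factor depends on it only through the sign $\xi_{v'}^{\mathbf s_h(v')}$, which is the same for both $h$. The $2\times2$ matrix with entries $g(\xi_{v'}c_v)$ has determinant $4p(1-p)$, so we can invert it. Hence each value of $S_h^{U\setminus\{v\}}$ is a combination of two values of $S_h^U$, with bounded coefficients that do not depend on $h$.

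**Reaching a difference.** Take the leftmost column in which the patterns differ, and the highest vertex $v_0$ of this column at which they differ. Because of the padding, $v_0$ is not on the boundary of $B$. Starting from $U=B$, pin the columns one after another from the left, up to and including that of $v_0$. Then pin $v_0+(1,1)$, which is allowed because the patterns agree at $v_0+(0,1)$. There are $O(R^2)$ steps, so the coefficients remain $\preceq1$.

Let $\xi_+$ be the constant colouring $+1$ of the pinned vertices, and let $\xi_-$ differ from it only at $v_0$. Define $\mathcal L_\pm$ by $\mathcal L_\pm(u_h)=S_h^U(\xi_\pm)$.

The value $S_h^U(\xi_+)$ is $2^{|U|}$ times the probability that the errors on the edges meeting $U$ have syndrome $\mathbf s_h$ on $U$. It is $\succeq1$, since every free vertex is joined by a path to the right-hand side of $I$.

Now consider $\xi_-$. The only free neighbour of $v_0$ is $v_1=v_0+(1,0)$. Its edges to $v_0$ and to $v_0+(1,1)$ together contribute $g(-c_{v_1})g(c_{v_1})=1-2p$, whatever its colour. So $S_h^U(\xi_-)$ equals $(-1)^{\mathbf s_h(v_0)}(1-2p)$ times the previous sum with these two edges deleted, and that sum is again $\succeq1$. The sign is different for $h=1$ and $h=2$, so the two terms in (3) add up. ∎

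### 5.2 Wiring the terminals

In this subsection, adjacency refers to the graph formed by $A$ and the middle edges. No two terminals are adjacent in this graph. A *cluster* of a colouring is a connected component of the vertices of one colour.

Choose a *central* port nearest to the midpoint of each side of the frame. An *end port* is a port adjacent to a corner of $Q$. Let $T(z)$ be the set of terminals adjacent to the port $z$. It consists of $z^*$, together with a corner if $z$ is an end port.

**Lemma 5.2.** *Let $z$ be a port, let $w$ be the central port of another side, and put $j=w^*$. Let $i',j'\in I$ be distinct. Every colouring of the terminals in which $i'$ is positive and $j,j'$ are negative extends to a colouring of $A$ such that:*

*(a) $j$ and $j'$ lie in one cluster, which contains no other terminal;*

*(b) $z$ and $i'$ lie in one cluster, whose other terminals are the positive vertices of $T(z)$, and each of these has $z$ as its only positive neighbour;*

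*(c) every other cluster contains at most one terminal.*

*Proof.* Write $\partial Z$ for the boundary cycle of $Z$. Each corner of $\partial Z$ is adjacent to two end ports, and each of its other vertices to exactly one port. We colour in five steps, and follow the clusters formed by the vertices coloured so far.

*Step 1.* Make $z$, $z^\circ$ and the four corners of $\partial Z$ positive. Make $w$ and $w^\circ$ negative. If $z$ is an end port, also make the next port on its side negative.

*Step 2.* Colour the remaining ports one at a time, beginning with the end ports. Give each a colour that is carried by at most one of its already coloured neighbours. This is possible whenever at most three neighbours are coloured, and it does not merge clusters.

A port that is not an end port has an uncoloured neighbour on $\partial Z$. An end port has an uncoloured neighbour along its side, unless this neighbour is $z$. In that exceptional case, its neighbours are two terminals and two positive vertices that already belong to the cluster of $z$. We make it positive if both terminals are negative, and negative otherwise. Again no clusters merge.

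If $T(z)$ contains a positive corner, the other end port next to this corner has two positive neighbours, and so becomes negative. This gives the last assertion of (b).

*Step 3.* Give each remaining vertex of $\partial Z$ the colour opposite to that of its port. All neighbours of $O$ and of the frame are now coloured. The only clusters that contain both a terminal and a vertex of $\partial Z$ are those of $z$ and $w$. The clusters of the other terminals of $O$ can no longer grow, and contain one terminal each.

The clusters of $z$ and $w$ each contain a non-corner vertex of $\partial Z$. When $z$ is an end port, this is ensured by the extra negative port of Step 1.

*Step 4.* Each vertex adjacent to $I$ is adjacent to exactly one terminal. Give it the opposite colour, except for one neighbour of $i'$, which we make positive, and one neighbour of $j'$, which we make negative. The other terminals of $I$ are now isolated.

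*Step 5.* The uncoloured vertices contain a rectangular annulus of width at least ten. The clusters of $z$ and $w$ are adjacent to two distinct vertices of its outer boundary, and those of $i'$ and $j'$ to two distinct vertices of its inner boundary. Two pairs can be joined across such an annulus by disjoint paths, in either order. Join $z$ to $i'$ by a positive path and $w$ to $j'$ by a negative path, and colour the rest arbitrarily. ∎

### 5.3 Two copies of the zone

*Proof of Proposition 4.3.* Put $\varepsilon=\max_a|\phi_1(a)-\phi_2(a)|$, and let $\kappa$ be the law of $\sigma(\mathbf e_{\mathrm{mid}})$ on $\mathbb F_2^A$. The probability of observing $\mathbf s_h$ and $a$ is
$$P_h(a)=\sum_{\tau,\rho}\nu(\tau)\,u_h(\rho)\,\kappa(a+\tau+\rho),$$
and $P_h(a)\phi_h(a)$ is the same sum with $\nu\phi$ in place of $\nu$. Set
$$\Delta(a)=P_1(a)P_2(a)\big(\phi_2(a)-\phi_1(a)\big),$$
with $\Delta(a)=0$ when $a$ is not admissible. Then $|\hat\Delta(c)|\le\varepsilon$ for every colouring $c$ of $A$.

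For an even subset $x$ of $O$, put
$$M_x(\tau)=\nu(\tau)\,\nu(\tau+x)\big(\phi(\tau+x)-\phi(\tau)\big),$$
extended by zero outside $\mathcal T$. Expand $\Delta(a)$ as a sum over $(\tau,\rho)$ and $(\tau+x,\rho+x')$, and symmetrise under the exchange of these two pairs. This gives
$$2\Delta(a)=\sum_{x,x'}\sum_{\tau,\rho}M_x(\tau)\,N_{x'}(\rho)\,\kappa(a+\tau+\rho)\,\kappa(a+\tau+\rho+x+x').$$
Taking Fourier transforms,
$$2\hat\Delta(c)=\sum_{x,x'}\hat M_x(c|_O)\,\hat N_{x'}(c|_I)\,\Gamma_c(x+x'),\qquad\Gamma_c(x'')=\sum_ac^a\kappa(a)\kappa(a+x'').\tag{4}$$

**Bichromatic edges are switched off.** Let $\mathbf e_{\mathrm{mid}}$ and $\mathbf e'_{\mathrm{mid}}$ be independent copies of the middle error. Then $\Gamma_c(x'')$ is the expectation of $c^{\sigma(\mathbf e_{\mathrm{mid}})}$ restricted to the event that $\gamma=\mathbf e_{\mathrm{mid}}+\mathbf e'_{\mathrm{mid}}$ has syndrome $x''$. Summing edge by edge for fixed $\gamma$, we obtain
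$$\Gamma_c(x'')=\sum_{\gamma:\ \sigma(\gamma)=x''}\ \prod_{vv'\in\gamma}p(1-p)(1+c_vc_{v'})\prod_{vv'\notin\gamma}\big((1-p)^2+p^2c_vc_{v'}\big).\tag{5}$$
A term vanishes if $\gamma$ contains an edge whose ends have different colours. All other terms are positive and $\succeq1$. So $\Gamma_c(x'')\succeq1$ if every cluster contains an even number of vertices of $x''$, and $\Gamma_c(x'')=0$ otherwise.

**Choosing the colouring.** Since $M_x(\tau+x)=-M_x(\tau)$, we have $\hat M_x(\xi)=0$ whenever $\xi^x=1$. Since $M_x$ is supported on vectors of one parity, replacing $\xi$ by $-\xi$ changes $\hat M_x(\xi)$ at most by a sign, which does not depend on $x$. The same two facts hold for $N_{x'}$.

By Lemma 5.1 and Fourier inversion, there are $i',j'$ and a colouring $\zeta$ of $I$ with $|\hat N_{\{i',j'\}}(\zeta)|\succeq1$. By the two facts above, we may assume that $i'$ is positive and $j'$ is negative.

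Take $z$, $w$ and $j$ as in Lemma 5.2, and any colouring $\xi$ of $O$ in which $j$ is negative. Let $c$ be the extension of $(\xi,\zeta)$ given by that lemma. In a non-zero term of (4), the set $x'$ is even and non-empty, and so it equals $\{i',j'\}$. It follows that $x=\{i,j\}$, where $i$ is a positive vertex of $T(z)$.

If there are two such vertices $i_1,i_2$, they give the same value of $\Gamma_c$. Indeed, by (b), exchanging the edges $zi_1$ and $zi_2$ matches the non-zero terms of the two sums (5). If $i\in T(z)$ is negative, then $\hat M_{\{i,j\}}(\xi)=0$. Hence (4) yields
$$\Big|\sum_{i\in T(z)}\hat M_{\{i,j\}}(\xi)\Big|\preceq\varepsilon.$$
Replacing $\xi$ by $-\xi$ removes the condition on the colour of $j$. By Fourier inversion,
$$\Big|\sum_{i\in T(z)}\nu(\tau)\,\nu(\tau+\{i,j\})\big(\phi(\tau+\{i,j\})-\phi(\tau)\big)\Big|\preceq\varepsilon\qquad\text{for all }\tau\in\mathcal T.\tag{6}$$

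**A maximum principle.** We claim that
$$|\phi(\tau+\{i,j\})-\phi(\tau)|\preceq\varepsilon\qquad\text{for all }\tau\in\mathcal T\text{ and }i\in T(z).\tag{7}$$
If $T(z)$ has one element, this follows from (6) because $\nu\succeq1$. Otherwise, adding the two pairs $\{i,j\}$ moves $\tau$ around a cycle of length four. At a point where $\phi$ is largest on this cycle, the two terms of (6) have the same sign, so (7) holds there. The same is true at a point where $\phi$ is smallest. These two points are equal, adjacent, or have a common neighbour. So $\phi$ varies by $\preceq\varepsilon$ on the whole cycle, which proves the claim.

Every vertex of $O$ belongs to some $T(z)$, and $j$ may be the terminal of the central port on any of the three other sides. The pairs $\{i,j\}$ covered by (7) thus form a connected graph on $O$. Any two elements of $\mathcal T$ differ by a sum of $O(R)$ of these pairs, and we conclude that $\max\phi-\min\phi\preceq\varepsilon$. ∎

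## 6 The size of the loss

### 6.1 Blind decoders that lose very little

The exponent $R^2$ in Theorem 4.1 cannot be improved.

**Proposition 6.1.** *Let $d\ge R\ge6$, $p\le1/4$ and $m=\lfloor R/3\rfloor$. There is an $R$-blind decoder $D$ with $F_D(p)\le F^*(p+2^{-m^2})$.*

*Proof.* Choose disjoint boxes of side $m$ so that every box of side $R$ contains one of them. In each chosen box $B$, fix an edge $f_B$ and a pattern $\mathbf u_B$. Let $\mathbf n(\mathbf s)$ be the sum of the edges $f_B$ for which $\mathbf s$ equals $\mathbf u_B$ on $B$. Given a decoder $D'$, set
$$D(\mathbf s)=\mathbf n(\mathbf s)+D'\big(\mathbf s+\sigma(\mathbf n(\mathbf s))\big).$$
This decoder confuses $\mathbf u_B$ with $\mathbf u_B+\sigma(f_B)$, so it is $R$-blind. It fails on $\mathbf e$ exactly when $D'$ fails on $\mathbf e+\mathbf n$.

Now draw the $\mathbf u_B$ independently and uniformly. Then $\mathbf n$ is independent of $\mathbf e$, and contains each $f_B$ independently with probability $2^{-m^2}$. So $\mathbf e+\mathbf n$ has independent coordinates, with flip probabilities at most $p+2^{-m^2}$. Take $D'$ optimal for this law. The average failure probability is at most $F^*(p+2^{-m^2})$, and some choice of the $\mathbf u_B$ does at least as well. ∎

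### 6.2 Below the threshold

Blindness also has a cost at low noise. Whenever the failure probability of a blind decoder tends to zero, the optimal decoder improves on it by a fixed power.

**Proposition 6.2.** *For every $p\in(0,1/4]$ and every $R$, there are $K,\beta>0$ such that $F^*(p)\le K\,F_D(p)^{1+\beta}$ for all $d\ge3(R+40)$ and all $R$-blind decoders $D$.*

*Proof.* We use the following theorem of Ahlswede and Gács [AG76]. Let $(X,X')$ be a pair of finite random variables whose joint law has full support. Then there is $\alpha\in(1,2)$ such that
$$\big\|\mathbb E[\varphi(\mathbf X')\mid\mathbf X]\big\|_2\le\|\varphi(\mathbf X')\|_\alpha$$
for every function $\varphi$, where $(\mathbf X,\mathbf X')$ consists of any number of independent copies of the pair.

Let $\delta$ be given by Theorem 4.1 with $p_0=p$, and let $D'$ be optimal at $p+\delta$. Let $\mathbf n$ be independent bit-flip noise such that $\mathbf e+\mathbf n$ has flip probability $p+\delta$. Consider the decoder that outputs the most likely class of $\mathbf n+D'(\mathbf s+\sigma(\mathbf n))$, the probability being over $\mathbf n$ alone. If $\varphi$ is the indicator of the errors on which $D'$ fails, this decoder can fail only when $\mathbb E[\varphi(\mathbf e+\mathbf n)\mid\mathbf e]\ge1/2$. Markov's inequality and the theorem above give
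$$F^*(p)\le4F^*(p+\delta)^{2/\alpha}.$$
By Theorem 4.1, any $\beta$ with $0<\beta<2/\alpha-1$ is suitable. ∎

## 7 Concluding comments

To come within $\varepsilon$ of the optimal threshold, a renormalisation decoder needs $\mu r^2$ to be at least of order $\ln(1/\varepsilon)$. Our constants are not explicit, and the bound does not account for the numerical size of the gaps observed in [RZ23]. The decoders of Proposition 6.1 are not renormalisation decoders, so we do not claim that Theorem 3.1 is sharp. We expect the true loss to be polynomial in the range and memory, since a renormalisation decoder discards information at every scale and our proof uses only one. We also have not shown that the loss tends to zero as $r$ and $\mu$ grow. Finally, the proofs use the square lattice and independent bit-flips, and the corresponding questions for depolarising noise and faulty measurements remain open.
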